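# Galerkin forecasts of a population rescue can require exponentially many modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of eigenmodes needed to forecast the outcome of a rescue operation is studied for the harvested KPP model of Chekroun and Liu. We exhibit a one-dimensional habitat, with one jump in the crowding coefficient, in which the rescue succeeds if the residual harvest is small compared with the release. Let $p$ be the number of unstable modes and $\epsilon$ the density below which harvesting is relaxed. We take $p$ large, $\epsilon$ small, and a harvest function vanishing quadratically at zero. For each $\gamma<2/3$, every Galerkin system of dimension $Cp\le N\le p\min\{e^{p/200},\epsilon^{-\gamma}\}$ then blows up in finite time. This applies to the optimal controls, for all allowable fractions of the reserve above any prescribed positive level. The range is sharp in two respects: $e^{Cp}$ modes forecast survival, and so do $N$ modes with $N/\log N\ge p\,\epsilon^{-2/3}$ when the harvest function is $C^4$ on $[0,\infty)$.

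## 1. Introduction

A population harvested at a constant yield collapses once the quota exceeds a critical value. For heterogeneous habitats, Roques and Chekroun [RC07] proved this for a Kolmogorov-Petrovsky-Piskunov equation with harvesting (KPPH), in which the harvest fades below a small density $\epsilon$. Chekroun and Liu [CL20] then asked how to save such a population by releasing individuals from a reserve.

Their approach projects the equation onto $N$ eigenmodes, and they use the reduced system in two ways. The first is to compute nearly optimal releases over a finite time window, which rests on the convergence theory of [CKL17]. The second is to forecast whether the population will eventually survive, and hence which fraction of the reserve is needed. With one unstable mode, a single equation does this very well in their experiments. For $p$ unstable modes, the closing discussion of [CL20, Sec. 4.5] suggests taking $N=p$, since these modes hold most of the energy.

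This article determines how far the second use can go. In the habitat constructed below, the $p$ unstable modes hold all but a fraction $O(1/p)$ of the energy. Yet for small $\epsilon$, **every Galerkin system with between $Cp$ and $pe^{p/200}$ modes turns a successful rescue into a finite-time collapse**. Upper bounds show that exponential growth in $p$ is the true order. For a smooth harvest function, the required dimension saturates near $p\,\epsilon^{-2/3}$. The precise statements are in Theorem 3.1.

The mechanism is as follows. A jump in the habitat sends Gibbs oscillations of size about $(N/p)^{-3}$ into the region that has not yet been recolonized. Harvesting removes their positive part and leaves their negative part. If this bias exceeds the remnant density, which is of order $\epsilon^2$, the logistic term amplifies it before the population arrives.

The sensitivity of spectral computations of Fisher fronts to small errors is known numerically [GC74, OS06]. Spurious oscillations after a shock are established in [BT15], and approximate maximum principles for spectral schemes in [Li21]. Blow-up of a two-mode truncation of a fast-slow system is proved in [EHK+22]. We know of no earlier lower bound of the present kind. The main difficulty is to show, for every $N$ in the range, that the poorly resolved edge of the population cannot cancel the Gibbs oscillations.

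Section 2 describes the example and Sec. 3 states the results. The proofs occupy Appendices A–C.

## 2. Rescue of a harvested population in a two-part habitat

### 2.1. The KPPH model

Let $\Omega=(0,\ell)$ and $x_0=\ell/2$. Set $\nu=1$ on $(0,x_0)$ and $\nu=10$ on $(x_0,\ell)$. Under Neumann conditions, we consider
$$\partial_ty=\partial_x^2y+y-f(t,x,y),\qquad f(t,x,s)=\nu(x)s^2+\delta(t)\rho(s/\epsilon)-u(t).\tag{2.1}$$
After rescaling, this is the model of [CL20] on $(0,1)$, with diffusion coefficient $\ell^{-2}$, growth rate $1$, and a single release zone covering the habitat.

The harvest function $\rho\in C^1(\mathbb R)$ is nondecreasing and satisfies
$$\rho=0\text{ on }(-\infty,0],\qquad \rho=1\text{ on }[1,\infty),\qquad cs^2\le\rho(s)\le Cs^2\text{ on }[0,1]\tag{2.2}$$
for some $c,C>0$. The choice $\sin^2(\pi s/2)$ on $[0,1]$, used in [CL20], is allowed. So is $1-(1-s^2)^5$, which gives a $C^4$ function on $[0,\infty)$.

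The eigenmodes are $\cos(n\pi x/\ell)$, $n\geq0$, and $p=\lceil\ell/\pi\rceil$ of them are unstable. The harvesting thresholds of [RC07] are $\delta_1=1/40$ and $\delta_2=1/4$. We write $p_\delta$ for the maximal steady state under a constant harvest $\delta$ and no control.

### 2.2. The rescue operation

We follow the protocol of [CL20]. Let $y^0$ be the solution issued from $p_0$ with $u=0$ and $\delta\equiv1>\delta_2$. The **warning time** $\tau$ is the first time at which $\int_\Omega y^0=\frac34\int_\Omega p_0$. The **extinction time** $T$ is the first time at which $\max y^0=\epsilon$.

The reserve is an unharvested copy of $\Omega$. For an allowable fraction $\alpha\in(0,1]$, the set $\mathcal U_\alpha$ consists of the measurable $u$ that vanish outside $[\tau,T]$ and satisfy
$$0\le u\le\bar u_\alpha=\frac{\alpha\int_\Omega p_0}{\ell(T-\tau)}.$$
From now on, $y$ solves (2.1) with $y(0)=p_0$, with $\delta(t)=1$ on $[0,T]$, and with $\delta(t)=\delta'<\delta_1$ for $t>T$. For $\kappa>0$, the cost is
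$$J(u)=\frac12\int_\tau^T\|y-p_{\delta'}\|_{L^2(\Omega)}^2\,dt+\frac{\kappa\ell}2\int_\tau^Tu^2\,dt .$$

## 3. Forecasts from Galerkin approximations

### 3.1. Lower and upper bounds on the reduced dimension

Let $\Pi$ be the projector onto the first $N\ge2$ eigenmodes. The Galerkin system launched at time $t_0\in[0,T]$ is
$$\partial_ty_N=\partial_x^2y_N+y_N-\Pi f(t,\cdot,y_N),\qquad y_N(t_0)=\Pi y(t_0).\tag{3.1}$$
The choice $t_0=\tau$ gives the reduced cost $J_N$, in which $y_N$ and $\Pi p_{\delta'}$ replace $y$ and $p_{\delta'}$. The choice $t_0=T$ starts from the projection of the true final state, as does the survival test of [CL20]. We say that (3.1) *forecasts survival* if $y_N$ is global and $\min y_N\ge\epsilon$ for all large $t$.

**Theorem 3.1.** *Fix $\rho$ as in (2.2), $a\in(0,1/10]$, $\delta'\in(0,a/128]$ and $\gamma\in(0,2/3)$. There is $C_0$ such that the following holds for $\ell\ge C_0$, $0<\epsilon\le1/C_0$, every $t_0\in[0,T]$, and every $u\in\mathcal U_1$ with $\int_\tau^Tu\ge a$.*

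*(i)* **Success of the rescue.** *The solution $y(t)$ converges uniformly to $p_{\delta'}\ge1/20$.*

*(ii)* **Collapse of the reduced systems.** *If*
$$C_0\,p\le N\le p\min\{e^{p/200},\epsilon^{-\gamma}\},\tag{3.2}$$
*then $y_N$ blows up before the time $C_0+6\log(N/p)$.*

*(iii)* **Sufficient dimensions.** *The solution $y_N$ is global, and $y_N\ge a/20$ for $t\ge T+4\ell$, in each of the following cases:*

- *(a) $N\ge e^{C_0p}$;*
- *(b) $N/\log N\ge p\,\epsilon^{-1}$;*
- *(c) $N/\log N\ge p\,\epsilon^{-2/3}$, and the restriction of $\rho$ to $[0,\infty)$ is $C^4$.*

### 3.2. Consequences for the rescue operation

The condition on $u$ is met by the optimal controls.

**Corollary 3.1.** *Given $\alpha_0\in(0,1)$ and $\kappa>0$, there is $a\in(0,1/10]$ with the following property. For each $\delta'\in(0,a/128]$, and after enlarging $C_0$, Theorem 3.1 applies to every minimizer of $J$ over $\mathcal U_\alpha$, for every $\alpha\in[\alpha_0,1]$. It also applies to every minimizer of $J_{N'}$ over $\mathcal U_\alpha$ when $N'\ge C_0p$.*

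Thus one percent of the reserve may suffice, while all the systems in the range (3.2) report a collapse for every fraction from one percent to the whole reserve.

Let $N^*$ be the least integer such that (3.1) forecasts survival for all $N\ge N^*$. Parts (ii) and (iii) give the following at once.

**Corollary 3.2.** *In the setting of Theorem 3.1:*

- *if $p\to\infty$ and $\epsilon\le e^{-p/100}$, then $\log N^*\asymp p$;*
- *if $\epsilon\to0$, $140\log(1/\epsilon)\le p\le1/\epsilon$, and $\rho$ is $C^4$ on $[0,\infty)$, then $N^*=p\,\epsilon^{-2/3+o(1)}$.*

**Remark 3.1.** Energy content gives no warning of this failure. By (A.5) and Lemma A.2, for $t\ge T$ the stable modes carry a fraction $O(1/p)$ of $\|y(t)\|_{L^2}^2$. Moreover, Lemma A.3 gives convergence, uniformly in $\epsilon$ and $\ell$, up to times $c\log(N/p)$. By (ii), this horizon has the optimal order.

**Remark 3.2.** Nothing is claimed about forecasts with $N<C_0p$, so the experiments of [CL20] are not contradicted. For their sinusoidal $\rho$, our bounds only place the exponent of $1/\epsilon$ between $2/3$ and $1$.

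## Appendix A. The rescued population and its finite-time approximation

Constants $c,C>0$ depend only on $\rho,a,\delta',\gamma$. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in the remaining parameters.

We extend functions evenly to $\mathbb T=\mathbb R/2\ell\mathbb Z$, represented by $[-\ell,\ell]$, and take norms and space integrals there. Frequencies lie in $\omega\mathbb Z$, where $\omega=\pi/\ell$. The projector $\Pi$ keeps those with $|\xi|\le k$, where
$$k=(N-1)\omega,\qquad N/(2p)\le k\le2N/p .$$
In all cases of the theorem, $k$ is large. For $t<0$ we put $y=p_0$ and $\delta=u=0$. We write $F=f(t,x,y)$ and $F_N=f(t,x,y_N)$.

Let $V$ be the multiplier $\vartheta(\xi/k)$. Here $0\le\vartheta\le1$ is smooth, even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. Define
$$\mathcal Gg(t)=\int_0^\infty e^{-s}e^{s\partial_x^2}g(t-s)\,ds .$$
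For bounded $g$, the function $\mathcal Gg$ is Lipschitz in $x$ and $\frac12$-Hölder in $t$, with constants $C\|g\|_\infty$.

For $0\le j\le4$, scaling shows that $(1-\vartheta(\xi/k))\xi^{-j}e^{-s\xi^2}$ is the Fourier transform of a measure on $\mathbb R$ of mass at most $Ck^{-j}e^{-sk^2/8}$. Also, $1-\Pi=(1-\Pi)(1-V)$, and $\Pi$ has norm at most $C\log N$ on $L^\infty$. Hence
$$\begin{gathered}\|(1-V)\mathcal Gg\|_\infty+\frac{\|(1-\Pi)\mathcal Gg\|_\infty}{\log N}\le Ck^{-2-j}\|\partial_x^jg\|_\infty,\\ \|(1-V)\mathcal Gg\|_1\le Ck^{-3}\,\mathrm{TV}(g).\end{gathered}\tag{A.1}$$
Here TV is the total variation in $x$, and the right-hand sides are suprema over past times.

Finally, let $Y=y$ for $t<t_0$ and $Y=y_N$ for $t\ge t_0$, and set
$$z=\mathcal G\big(2Y-f(\cdot,Y)\big).\tag{A.2}$$
By uniqueness for the linear heat equation, $z=y$ for $t\le t_0$ and $\Pi z=y_N$ for $t\ge t_0$.

### A.1. The control window

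Put $\nu_1=1$ and $\nu_2=10$. Let $U_i(t)$ solve (2.1) with $\nu\equiv\nu_i$ and $U_i(0)=1/\nu_i$. Let $U_i^0$ be the corresponding solutions for $u=0$ and $\delta\equiv1$.

**Lemma A.1.** *We have $T\le4/3$, $T-\tau\ge0.8$ and $0.4\alpha\le\bar u_\alpha\le0.7\alpha$. For $u\in\mathcal U_1$, the solution satisfies $0\le y\le1$ and is nonincreasing in $x\in[0,\ell]$. Moreover, $U_2\le\epsilon$ for $t\ge\tau$, and*
$$|y-U_i|\le2e^{2t-|x-x_0|/4}\quad\text{on the half of $\Omega$ where }\nu=\nu_i,\tag{A.3}$$
$$U_1\le0.83,\qquad\tfrac14\int_\tau^tu\le U_1-U_1^0\le4\int_\tau^tu\qquad\text{on }[\tau,T],\tag{A.4}$$
$$|\widehat F(\xi)|\le C/|\xi|,\qquad\|y_{xx}\|_2\le C,\qquad\|(1-V)y\|_q\le Ck^{-2-1/q}\quad(q=1,2,\infty).\tag{A.5}$$
*Here $\widehat F(\xi)=\int Fe^{-i\xi x}dx$.*

*Proof.* Assume first that $0\le u\le\delta(t)$, which covers $y^0$. Comparison gives $1/10\le p_0\le1$ and $0\le U_2\le y\le U_1\le1$. Since $\nu$ is nondecreasing, the flow preserves nonincreasing profiles: smooth $\nu$ and apply the maximum principle to $y_x$. The profile $p_0$ is nonincreasing, being the limit of the unharvested solution issued from $1$.

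Let $\phi=\cosh(\operatorname{dist}(x,\partial\Omega)/4)/\cosh(\ell/8)$. On each half, $p_0''=\nu_ip_0(p_0-1/\nu_i)$ with $\nu_ip_0\ge1/16$, so $|p_0-1/\nu_i|\le\phi$. The function $|y-U_i|$ is a subsolution of $v_t=v_{xx}+v$ there. It is therefore at most $e^{2t}\phi$, which gives (A.3).

We have $\dot U_1^0\ge-1$. Above the level $\epsilon$, we have $\dot U_1^0\le-3/4$ and $\dot U_2^0\le-39/40$. Thus $T\le4/3$, and $U_2^0\le\epsilon$ for $t\ge0.11$. By (A.3), the mean of $y^0$ is $(U_1^0+U_2^0)/2+o(1)$ on $[0,T]$, and that of $p_0$ is $0.55+o(1)$. It follows that $\tau>0.15$, $U_1^0(\tau)=0.825+o(1)$ and $U_1^0(T)=o(1)$. So $T-\tau\ge0.825-o(1)$, and the bounds on $\bar u_\alpha$ follow.

Every $u\in\mathcal U_1$ thus satisfies $u\le0.7$, and the preceding comparisons apply to it. The bounds $U_1\le0.83$ and $U_2\le\epsilon$ follow from the signs of the derivatives at these levels. On $[\tau,T]$ we have $U_1\ge U_1^0\ge\epsilon$. The difference $X=U_1-U_1^0$ then solves $\dot X=(1-U_1-U_1^0)X+u$. As $e^{4/3}<4$, this proves (A.4).

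By monotonicity, $y$ and $F$ have uniformly bounded variation. Since $y=\mathcal G(2y-F)$, we get $|\widehat y(\xi)|\le C|\xi|^{-1}(1+\xi^2)^{-1}$. Parseval's identity, (A.1) and interpolation give (A.5). ∎

### A.2. Recolonization

Set $\eta=a/8$, so that $\delta'\le\eta/16$. Let $W(s)$ equal $\eta$ for $s\le-2\pi$, $\eta\sin^2(s/4)$ on $[-2\pi,0]$, and $0$ for $s\ge0$. For $t>T$, the function $y$ is a supersolution of
$$v_t=v_{xx}+\tfrac34v-13v^2-\delta'\rho(2v/\epsilon).\tag{A.6}$$

**Lemma A.2.** *For $u$ as in Theorem 3.1, the following holds with a constant $B\ge1$.*

1. *If $0<w\le1$, $t\ge w^2$ and $y(t,x)>\epsilon$, then $y\ge\delta'w^2/6$ somewhere in $[t-w^2,t]\times[x-w,x+w]$.*
2. *For $t\ge T$ and $x_0+B(1+t)\le x\le\ell$, we have $y(t,x)\le\epsilon$.*
3. *We have $y(T)\ge a/5$ on $[0,x_0-B]$. Any nonnegative supersolution $v$ of (A.6) with $v(T)\ge\eta$ on that interval satisfies*
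$$v(t,x)\ge W\big(x-x_0+B-(t-T)/4\big)\qquad(t\ge T,\ x\in\Omega).$$
*In particular, $v\ge\eta$ for $t\ge T+4\ell$.*

*Proof.* The first claim is Caffarelli's nondegeneracy argument [Caf77]. If it failed, then $y_t-y_{xx}\le-\delta'/2$ wherever $y>\epsilon$ in the cylinder. The positive part of
$$y(t',x')-\epsilon-\tfrac{\delta'}6\big((x'-x)^2+t-t'\big)$$
would then be subcaloric and vanish on the parabolic boundary. This is impossible, since it is positive at $(t,x)$.

For large $B$, the second claim follows from the first with $w=1/2$, from (A.3), and from $U_2\le\epsilon$. The bound on $y(T)$ follows from (A.3) and (A.4).

On $(-2\pi,0)$ we have $W''=\eta/8-W/4$ and $|W'|\le\eta/4$. Hence, wherever $W>0$,
$$-\tfrac14W'-W''\le\tfrac14W-\tfrac\eta{16}\le\tfrac34W-13W^2-\delta'.$$
The translated profile is $C^1$, and its outward derivative is nonpositive at both ends of $\Omega$. It is therefore a subsolution of (A.6). ∎

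*Proof of Theorem 3.1(i).* Eventually $y\ge\eta$. Comparison with $\dot s=s-10s^2-\delta'$ then gives $y\ge1/20$ for large $t$. The solutions issued from the constants $1/20$ and $1$ converge monotonically to steady states $q_1\le q_2=p_{\delta'}$. Cross-multiplying their equations gives
$$\int(q_2-q_1)(\nu q_1q_2-\delta')=0.$$
Since $\delta'<1/400$, we conclude that $q_1=q_2$. ∎

### A.3. Error estimates independent of $\epsilon$ and $\ell$

**Lemma A.3.** *Let $u\in\mathcal U_1$. As long as $|y_N|\le M$, we have $\|y_N-Vy\|_2\le C_Me^{C_Mt}k^{-3/2}$. Consequently, there is $C_1$ such that, while $C_1e^{C_1t}\le k$,*
$$\|y_N-y\|_2\le C_1e^{C_1t}k^{-3/2},\qquad\|y_N-y\|_\infty\le C_1e^{C_1t}k^{-1}.$$

*Proof.* We use monotonicity, as in the error analysis of obstacle problems [Fal74]. The function $e=y_N-Vy$ satisfies $\|e(t_0)\|_2\le Ck^{-5/2}$ and
$$\tfrac12\tfrac d{dt}\|e\|_2^2+\|e_x\|_2^2=\|e\|_2^2-\langle F_N-F,e\rangle-\langle(1-V)F,e\rangle .$$
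By (A.5), the last term is at most $Ck^{-3/2}\|e_x\|_2$.

Write $e=(y_N-y)+(1-V)y$. Since $\rho$ is nondecreasing with values in $[0,1]$, the harvest contributes at most $\|(1-V)y\|_1\le Ck^{-3}$. The quadratic term contributes at most $C_M(\|e\|_2^2+k^{-5})$. Gronwall's lemma gives the first claim.

The others follow by continuation with $M=3$, using (A.5) and $\|e\|_\infty\le Ck^{1/2}\|e\|_2$. ∎

*Proof of Corollary 3.1.* Let $s_+\in(0.99,1)$ be the larger root of $s-s^2=\delta'$. On the left half,
$$p_{\delta'}''=(p_{\delta'}-1+s_+)(p_{\delta'}-s_+),$$
and the first factor is at least $0.04$. So $|p_{\delta'}-s_+|\le2e^{-|x-x_0|/5}$ there. Lemma A.1 now yields, uniformly on $\mathcal U_1$,
$$\frac{J(u)-J(0)}\ell=-\frac12\int_\tau^T(U_1-U_1^0)\Big(s_+-\frac{U_1+U_1^0}2\Big)dt+\frac\kappa2\int_\tau^Tu^2\,dt+o(1).$$
The same formula holds for $J_{N'}$. Indeed, by Lemma A.3, $J_{N'}-J$ is independent of $u$ up to $O(\sqrt\ell)$.

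The second factor in the first integral lies in $[0.1,1]$. By (A.4), the right-hand side is at least $-3\int u-o(1)$. For the constant control $u_0=\min\{0.4\alpha_0,\,0.002/\kappa\}$, it is at most $-0.002u_0+o(1)$. Every minimizer therefore satisfies $\int u\ge a:=u_0/2000$. ∎

## Appendix B. Blow-up of the Galerkin systems

We prove Theorem 3.1(ii). Fix $\sigma\in(0,1/20]$ with $3+9\sigma\le2/\gamma$. Put $w=k^{-\sigma}$ and $R=40\log k$. Condition (3.2) gives
$$\epsilon^2\le Ck^{-3-9\sigma},\qquad R\le\ell/8.\tag{B.1}$$

**Step 1: Location of the edge of the population.** Let $t_1=T+4(B+2\pi)$ and $b=x_0+B(2+t_1)$. Let $t_2$ be the first time after $T$ at which $y(t_2,b)=2\epsilon$. By Lemma A.2, $t_1+1<t_2\le C$, and $y(t,x_0)\ge\eta$ for $t\ge t_1$. Monotonicity gives
$$y\le2\epsilon\quad\text{for }T\le t\le t_2,\ |x|\ge b.\tag{B.2}$$
By Lemma A.2(1), there is $t_3\in[t_2-w^2,t_2]$ with $y(t_3,b-w)\ge\delta'w^2/6$. Set $I=[t_3-w^5,t_3]\subset[t_1,t_2]$.

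During $I$, the function $y$ changes by $O(w^{5/2})$, and $|y_N-y|\le C/k$. Hence
$$y_N\ge\epsilon\quad\text{for }t\in I,\ |x|\le b-w.\tag{B.3}$$

**Step 2: A test function that detects the jump and ignores the edge.** Let $x_1=b+R$ and $Q=[x_1,x_1+1]$. Let $\zeta\ge0$ be a fixed smooth bump of integral one, translated into $Q$. Fix an integer $n\ge2/\sigma$, put $d=2n+1$, and define
$$\mathcal B=\omega^{-n}(e^{-i\omega x}-e^{-i\omega b})^n(e^{-i\omega x}-e^{i\omega b})^n(e^{-i\omega x}-e^{i\omega x_0}),\qquad\zeta_d=\prod_{j=1}^d(j\omega+i\partial_x)\zeta .$$
Let $\zeta^-$ be the part of $\zeta_d$ with nonpositive frequencies. Set
$$\chi=\mathcal B\zeta_d,\qquad G=\mathcal B\zeta^-.$$
The frequencies of $\mathcal B$ lie in $[-d\omega,0]$, and $\zeta_d$ has none in $[\omega,d\omega]$. Thus **$G$ has only nonpositive frequencies, and $\chi-G$ only positive ones**. Moreover, $\chi$ is supported in $Q$ and $\|\chi\|_{C^2}\le CR^n$.

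Each derivative of $\zeta^-$ is uniformly bounded, as its Fourier series shows. Summing this series with $\sum_{m\ge0}\frac{(m+d)!}{m!}q^m=d!(1-q)^{-d-1}$ gives, for $x\notin Q$,
$$\zeta^-(x)=\frac{d!}{2\pi}\int_Q\zeta(x')\Big(\frac\omega{1-e^{-i\omega(x-x')}}\Big)^{d+1}dx'.$$
The fraction has modulus comparable to $1/\operatorname{dist}(x,x')$. Its argument varies by at most $\omega/2$ as $x'$ runs through $Q$. Also, $|\mathcal B(x_0)|\ge c$ and $|\partial_x^j\mathcal B|\le C_j(1+\operatorname{dist}(x,b))^n$.

Introduce the weight
$$\varpi=\big(1+\ell^2\sin^2(\omega(x-x_1)/2)\big)^{-1}.$$
It is comparable to $(1+\operatorname{dist}(x,x_1))^{-2}$ and satisfies $|\partial_x^j\varpi|\le C_j\varpi$. We obtain
$$\begin{gathered}|\partial_x^jG|\le C_jR^n\varpi,\qquad|G(x_0)|\ge cR^{-d-1},\qquad G(-x_0)=0,\\|G|\le Cw^n\le Ck^{-2}\quad\text{within distance $2w$ of }\pm b.\end{gathered}\tag{B.4}$$

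**Step 3: Lower bound on the oscillations.** We claim that
$$\int_I\int_Q|y_N|\ge k^{-3-6\sigma}.\tag{B.5}$$
Choose a smooth $\varphi(t)\ge0$ supported in $I$, with $\int\varphi=1$, $\varphi\le Cw^{-5}$ and $|\varphi'|\le Cw^{-10}$. If $\Psi$ has frequencies in $[-k,k]$, then (3.1) gives
$$\iint\varphi F_N\Psi=\iint y_N(\varphi'\Psi+\varphi\Psi''+\varphi\Psi).\tag{B.6}$$
Take a smooth partition of unity $\theta_1+\theta_2+\theta_3=1$ with $|\partial_x^j\theta_i|\le C_jw^{-j}$. We choose the three supports in $\{|x|\le b-w\}$, $\{b-2w\le|x|\le b+w\}$ and $\{|x|\ge b\}$, respectively.

Identity (B.6) applies to $V(\theta_3\varpi)$ and to $e^{ikx}VG$. Both $y_N$ and $F_N$ are bounded on $I$, and
$$\|(1-V)\phi\|_{W^{2,1}}\le C_jk^{-j}\|\phi\|_{W^{j+2,1}}$$
for every $j$. Therefore (B.6) holds for $\Psi=\theta_3\varpi$ and for $\Psi=e^{ikx}G$, with an error $O(k^{-2})$.

The first choice, together with (B.1), (B.2) and Lemma A.3, gives
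$$\iint\varphi F_N\theta_3\varpi\le Cw^{-5}(\epsilon+k^{-3/2})\le Ck^{-5/4}.\tag{B.7}$$

For the second choice, split the left-hand side of (B.6) with the partition.

- Since $F_N\ge0$ for $t>T$, (B.7) bounds the $\theta_3$ part by $CR^nk^{-5/4}$.
- By (B.4), the $\theta_2$ part is $O(k^{-2})$.
- On the support of $\theta_1$, (B.3) gives $F_N=\nu y_N^2+\delta'$. Replacing $y_N$ by $y$ costs $O(R^nk^{-3/2})$. By (A.5), $y^2\theta_1G$ and $\theta_1G$ have $W^{2,1}$ norms at most $CR^nw^{-2}$. Two integrations by parts leave only the jumps of $\nu$, up to $O(R^nw^{-2}k^{-2})$.

Since $G(-x_0)=0$, we arrive at
$$\iint\varphi F_Ne^{ikx}G=\frac{9i}k\,e^{ikx_0}G(x_0)\int\varphi(t)\,y(t,x_0)^2dt+O(R^nk^{-5/4}).$$
This has modulus at least $ck^{-1}R^{-d-1}$.

On the right-hand side of (B.6) we may replace $G$ by $\chi$, because all frequencies of $e^{ikx}(\chi-G)$ exceed $k$. That side is then bounded by $CR^nk^2w^{-5}\int_I\int_Q|y_N|$. As $R=40\log k$, this proves (B.5) for large $k$.

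**Step 4: Harvesting makes the local mean negative.** Fix an even Schwartz function $\beta\ge0$ of integral one, with Fourier transform supported in $[-1,1]$. Let $P$ be convolution with $k\beta(k\,\cdot)$. It preserves positivity, and $P\Pi=P$.

For $\bar x\in\mathbb T$, let $\psi$ be the image under $P$ of the periodization of $(2\pi)^{-1}\operatorname{sech}((x-\bar x)/2)$. Then $\psi>0$, $\int\psi=1$ and $|\psi''|\le\psi/4$. Furthermore, $\psi\ge c$ within distance $1$ of $\bar x$, and its mass beyond distance $R/2$ is $O(k^{-10})$.

Let $y_N^\pm\ge0$ be the positive and negative parts of $y_N$. Put $A^\pm=\int y_N^\pm\psi$ and $Z=A^+-A^-$. For $t>T$, testing (3.1) with $\psi$ gives
$$\dot Z\le\tfrac54A^+-\tfrac34A^--\int F_N\psi.\tag{B.8}$$

Take $\bar x=x_1$ and $Q'=[x_1-R/2,x_1+R/2]\subset[b,\ell]$. Let $\lambda\ge2$. By (2.2),
$$\lambda s^+\le\delta'\rho(s/\epsilon)+C\lambda^2\epsilon^2\qquad\text{for }s\le\delta'/\lambda,$$
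while $\lambda s^+\le s^2+\lambda^2$ for all $s$. Use the first inequality on $Q'$ and the second outside. Whenever $y_N\le\delta'/\lambda$ on $Q'$, we get
$$\dot Z\le-(\lambda-\tfrac54)A^+-\tfrac34A^-+C\lambda^2k^{-3-9\sigma}.\tag{B.9}$$

On $[T,t_3]\times Q'$ we have $y_N\le C/k$, so we may take $\lambda=k^\sigma$. Since $A^+\ge Z$, Gronwall's lemma first gives $Z\le Ck^{-3-7\sigma}$ on $[t_1,t_3]$. Integrating (B.9) over $I$ and using (B.5) then gives
$$Z(t_3)\le-ck^{-3-6\sigma}.\tag{B.10}$$

**Step 5: A gradient bound.** Let $t_4=t_3+6\log k$. Suppose, for a contradiction, that $y_N$ exists up to time $t_4+1$. Let $M\ge4$ be an absolute constant, chosen in Step 7. Let $t_M>t_3$ be the first time at which $\|y_N\|_\infty=M$, or $t_4$ if there is no earlier one. We claim that
$$\|\partial_xy_N\|_\infty\le C_M\log k\quad\text{on }[t_0,t_M].\tag{B.11}$$

On this interval, $\|z_x\|_\infty\le C_M$. Lemma A.3 gives $\|y_N-Vy\|_2\le k^r$ for some $r=r(M)>0$.

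Put $\Delta=k^{-2r-2}$. Let $\Pi'$ be the trapezoidal multiplier equal to $1$ for $|\xi|\le k+\omega-\Delta$ and to $0$ for $|\xi|\ge k+\omega$. Its kernel on $\mathbb R$ is bounded by $C\min\{k,|x|^{-1},\Delta^{-1}x^{-2}\}$. Hence $\Pi'y_N=\Pi'z$ has derivative at most $C_M\log(k/\Delta)$.

The remainder $(1-\Pi')y_N=(1-\Pi')(y_N-Vy)$ has at most $2\Delta/\omega$ frequencies. By the Cauchy-Schwarz inequality, its derivative is at most $Ck\Delta^{1/2}k^r=C$. This proves (B.11).

**Step 6: The population does not arrive in time.** On $[T,t_M]$, the function $v=Py_N$ solves $v_t=v_{xx}+v-PF_N$. Jensen's inequality gives $PF_N\ge v^2$, so $v\le2$.

By (B.11), $\|y_N-v\|_\infty=o(1)$. Moreover, if $v(t,x)\ge\delta'/8$, then $y_N\ge\epsilon$ within distance $k^{-1/2}$ of $x$, and so $PF_N(t,x)\ge\delta'/2$.

On $[b,2\ell-b]$, compare $v$ with
$$\bar v=\delta'/8+3e^{2(t-T)}\big(e^{b-x}+e^{x+b-2\ell}\big).$$
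We have $v<\bar v$ at time $T$ and at both endpoints. At a first contact point we would have
$$-\delta'/2\ge v_t-v_{xx}-v\ge\bar v_t-\bar v_{xx}-\bar v=-\delta'/8,$$
which is impossible. On $Q'$, we have $\bar v\le\delta'/8+Ck^{12}k^{-20}$. Hence $y_N\le\delta'/2$ there up to time $t_M$.

Now (B.9) with $\lambda=2$ gives $\dot Z\le\frac34Z+Ck^{-3-9\sigma}$. By (B.10),
$$Z(t)\le-ck^{-3-6\sigma}e^{3(t-t_3)/4}\quad\text{on }[t_3,t_M].$$
At $t=t_4$ the right-hand side is below $-M$, so $t_M<t_4$. Since $y_N\le3$, there is a point $x_2$ with $y_N(t_M,x_2)=-M$.

**Step 7: Blow-up.** On $[t_M-1/M,t_M]$ we have $|v|\le M$ and $|v_t-v_{xx}|\le12M^2$. Duhamel's formula gives $\|v_x(t_M)\|_\infty\le CM^{3/2}$, with $C$ absolute. Thus $y_N(t_M)\le-M/2$ on an interval of length $cM^{-1/2}$ around $x_2$.

Now center $\psi$ at $\bar x=x_2$. Then $Z(t_M)\le3-cM^{1/2}$ with $c$ absolute, and we fix $M$ so that $Z(t_M)\le-3$.

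We conclude by Kaplan's method [Kap63]. With $A=A^++A^-\ge|Z|$, inequality (B.8) and Jensen's inequality give
$$\dot Z\le\tfrac54A-A^2\le-\tfrac12Z^2\qquad\text{whenever }Z\le-3.$$
So $Z$ diverges by time $t_M+2/3<t_4+1$, a contradiction. ∎

## Appendix C. Dimensions that forecast survival

We prove Theorem 3.1(iii). Put $L=\log N$, which is large in all three cases. Recall $Y$ and $z$ from (A.2).

**Step 1: A continuation argument.** On any time interval in $[0,\infty)$ where
$$|Y-z|\le z/8,\tag{C.1}$$
we have
$$z_t-z_{xx}\ge\tfrac34z-13z^2-\delta(t)\rho(2z/\epsilon).\tag{C.2}$$
We also have $z_t-z_{xx}<0$ wherever $z\ge2$, so the bound $z\le2$ persists.

*Case (a).* Here $k\ge\sqrt N\ge e^{C_0p/2}$. Lemma A.3 and (A.1) give $|y_N-y|+|z-y_N|=o(1)$ up to time $T+4\ell$. At that time, $\eta/2\le z\le2$.

The constant $\eta/2$ is a subsolution of (A.6), so these bounds persist as long as (C.1) does. But then (A.1) gives $|Y-z|\le CLk^{-2}\le z/16$. Hence (C.1) holds for all later times, and $y_N\ge7\eta/16\ge a/20$.

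*Cases (b) and (c).* Suppose that (C.1) holds at all times before some $t\ge t_0$, as it does for $t=t_0$. By (2.2) and (C.2), we have $c\epsilon^2\le z\le2$ up to time $t$. It suffices to prove that
$$|(1-\Pi)z(t)|\le z(t)/16.\tag{C.3}$$
Indeed, (C.1) then holds for all times by continuity, and $y_N$ is global. Since $|z(T)-y(T)|=o(1)$, Lemma A.2(3) applies to $z$ and gives the conclusion.

If $k\ge L/(2\epsilon)$, then (A.1) gives $|(1-\Pi)z|\le CLk^{-2}\le C\epsilon^2/L$, and (C.3) follows. This settles case (b). In case (c) we may now assume
$$\tfrac12L\epsilon^{-2/3}\le k\le L\epsilon^{-1},\qquad\text{so that }Lk^{-2}=o(\epsilon).\tag{C.4}$$

Put $v=Vz$, and define
$$E=\{(t',x):t'\le t,\ v(t',x)\le3\epsilon\},\qquad m=\sup_E\big(|(1-V)z|+|(1-\Pi)z|\big).$$
By (A.1), $m\le CLk^{-2}$, and (C.3) holds outside $E$. It remains to show that $m=o(\epsilon^2)$.

**Step 2: Regularity of the harvest term.** Write $g=2Y-f(\cdot,Y)$, so that $v=V\mathcal Gg$. The kernel $K_s$ of $Ve^{s\partial_x^2}$ on $\mathbb R$ satisfies, for $0\le i,j\le4$,
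$$\int|x|^i|\partial_x^jK_s|\,dx\le Cr_s^{\,i-j},\qquad r_s=k^{-1}+\sqrt s.$$
Integrating in $s$ gives $|v_x|\le C$ and $|v_{xx}|\le CL$. The equation for $v$ then gives $|v_t|\le CL$.

Since $v+\epsilon\ge0$, Taylor's formula yields the Glaeser inequality $v_x^2\le CL(v+\epsilon)$. Therefore, for $(t',x)\in E$ and $s\ge0$,
$$|v_x(t',x)|\le C\sqrt{L\epsilon},\qquad|v(t'-s,x-x')|\le C\big(\epsilon+L(s+x'^2)\big).\tag{C.5}$$

Let $\tilde\rho$ be a $C^4$ extension of $\rho|_{[0,\infty)}$ with bounded derivatives, and put $h=\tilde\rho(v/\epsilon)$. Outside $E$, we have $h=\rho(Y/\epsilon)=1$. By (C.5), $|\partial_x^jh|\le C(L/\epsilon)^{j/2}$ for $j=1,2$. Since $Y\ge0$, we can write
$$g=g_1-\nu v^2+g_2,\qquad g_1=2v-\delta h+u,\qquad\|g_2\|_\infty\le C(Lk^{-2}+m/\epsilon).\tag{C.6}$$

For $j=3,4$, the kernel bounds and (C.4)–(C.6) give, on $E$,
$$\begin{aligned}|\partial_x^jv|&\le CL\|\partial_x^{j-2}g_1\|_\infty+Ck^{j-2}\|g_2\|_\infty+C\int_0^\infty e^{-s}r_s^{-j}(\epsilon+Lr_s^2)^2ds\\&\le CL^2\epsilon^{1-j/2}.\end{aligned}$$
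The chain rule now yields
$$\|\partial_x^4h\|_\infty\le CL^3\epsilon^{-2}.\tag{C.7}$$

**Step 3: Contribution of the jump.** Let $\mathcal R$ denote either $1-V$ or $1-\Pi$. Let $H$ be the indicator of $\{|x|>x_0\}$, and put $d(x)=\operatorname{dist}(x,\{\pm x_0\})$. Then
$$|\mathcal Re^{s\partial_x^2}H(x)|\le Ce^{-sk^2/8}\min\Big\{L,\frac1{k\,d(x)}\Big\}.\tag{C.8}$$
The first bound follows as in (A.1). For the second, we have $\widehat H(\xi)=(e^{-i\xi x_0}-e^{i\xi x_0})/(i\xi)$ for $\xi\ne0$. The symbol of $\mathcal Re^{s\partial_x^2}$, divided by $\xi$, has total variation at most $Ck^{-1}e^{-sk^2/4}$. The partial sums of $\ell^{-1}\sum_\xi e^{i\xi(x\mp x_0)}$ are $O(1/d(x))$. Summation by parts gives (C.8).

For $(t',x)\in E$, the bounds on $v$, $v_x$ and $v_t$ give
$$v(t'-s,x_0)^2\le C\big(\epsilon^2+L^2s^2+d(x)\big).$$
Use the first bound in (C.8) for the first two terms, and the second bound for the last. This gives
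$$\big|\mathcal R\mathcal G\big(v(\cdot,x_0)^2H\big)\big|\le C(L\epsilon^2k^{-2}+L^3k^{-6}+k^{-3})\quad\text{on }E.\tag{C.9}$$

**Step 4: Conclusion.** Since $v$ is even, the function
$$2v+u-\nu v^2+9v(\cdot,x_0)^2H$$
is Lipschitz in $x$, with constant $C$. Apply (A.1) to it with $j=1$, to $\delta h$ with $j=4$, and to $g_2$ with $j=0$. Together with (C.6), (C.7), (C.9) and $L\le k$, this gives
$$m\le C\big(Lk^{-3}+L^4k^{-6}\epsilon^{-2}+L\epsilon^2k^{-2}\big)+CLk^{-2}\epsilon^{-1}m .$$
By (C.4), the last term can be absorbed, and the others are at most $C\epsilon^2/L$. Thus $m=o(\epsilon^2)$, and Theorem 3.1 is proved. ∎

## References

[BT15] C. Bardos and E. Tadmor, *Stability and spectral convergence of Fourier method for nonlinear problems: on the shortcomings of the 2/3 de-aliasing method*, Numer. Math. 129 (2015).

[Caf77] L. A. Caffarelli, *The regularity of free boundaries in higher dimensions*, Acta Math. 139 (1977).

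[CKL17] M. D. Chekroun, A. Kröner and H. Liu, *Galerkin approximations of nonlinear optimal control problems in Hilbert spaces*, arXiv:1704.00427.

[CL20] M. D. Chekroun and H. Liu, *Optimal management of harvested population at the edge of extinction*, arXiv:2007.11785.

[EHK+22] M. Engel, F. Hummel, C. Kuehn, N. Popović, M. Ptashnyk and T. Zacharis, *Geometric analysis of fast-slow PDEs with fold singularities via Galerkin discretisation*, arXiv:2207.06134.

[Fal74] R. S. Falk, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp. 28 (1974).

[GC74] J. Gazdag and J. Canosa, *Numerical solution of Fisher's equation*, J. Appl. Probab. 11 (1974).

[Kap63] S. Kaplan, *On the growth of solutions of quasi-linear parabolic equations*, Comm. Pure Appl. Math. 16 (1963).

[Li21] D. Li, *Effective maximum principles for spectral methods*, arXiv:2107.09438.

[OS06] D. Olmos and B. D. Shizgal, *A pseudospectral method of solution of Fisher's equation*, J. Comput. Appl. Math. 193 (2006), 219–242.

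[RC07] L. Roques and M. D. Chekroun, *On population resilience to external perturbations*, SIAM J. Appl. Math. 68 (2007), 133–153.
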